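# The Parallel Depth of Random-Order Greedy $b$-Matching in Hypergraphs of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unit capacities, greedy hypergraph matching has polylogarithmic parallel depth once the edges are ordered at random. We show that vertex capacities change this. Computing the greedy $b$-matching of a hypergraph of rank three is P-hard even under a uniformly random order, and so is sampling from its distribution.

A random order still gives a polynomial speedup. For every fixed rank and every fixed $\varepsilon>0$, we give a polynomial-work algorithm that always returns the greedy $b$-matching. Under a random order its depth is $O(m^{\varepsilon}\min\{\beta^{1/2},m^{1/3}\})$ with high probability, where $m$ is the number of edges and $\beta$ is the largest capacity. Parallel edges are allowed. From rank three on, no polynomial-work algorithm improves either exponent, unless all circuits of size $S$ can be evaluated with polynomial work in depth $S^{1-\Omega(1)}$.

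## 1 Introduction.

Let $G=(V,E)$ be a hypergraph with $n$ vertices and $m$ edges, in which every vertex $v$ has a capacity $b(v)\ge1$. A *$b$-matching* is a set of edges that uses each $v$ at most $b(v)$ times. The greedy algorithm scans the edges in a given order and accepts every edge that still fits. Its output is the *lexicographically first* maximal $b$-matching, which we call the greedy $b$-matching.

For $b\equiv1$, a uniformly random order makes this computation parallel: polylogarithmic depth suffices on every hypergraph [2, 3, 4]. Bakhshan, Grosu, Reinstädtler, and Schulz [1] took up the case of general capacities. Their batch-vote algorithm PB-bM reproduces the greedy output with linear expected work. They bound its number of rounds by $m$ and leave open what a random order gains.

We answer this question for the problem itself, over all polynomial-work algorithms. The answer is governed by sampling noise. A random order determines the moment at which a vertex of capacity $\beta$ fills up to a relative error of about $\beta^{-1/2}$. Capacities can therefore schedule about $\sqrt\beta$ consecutive steps of an arbitrary computation. The harder direction is that no hypergraph of fixed rank can cancel this noise and schedule substantially more.

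**Contributions.**

- We give an algorithm, PC-bM, in which small committees of vertices vote for edges and veto them. It returns the greedy $b$-matching for every order, with polynomial work (Section 4).
- For fixed rank and fixed $\varepsilon>0$, its depth under a random order is $O(m^{\varepsilon}\min\{\beta^{1/2},m^{1/3}\})$ with high probability (Theorem 4.6). Degrees, overlaps between edges, and capacities are unrestricted.
- Random-order greedy $b$-matching of rank three simulates any circuit (Theorem 5.1). It is thus not in RNC unless $\mathrm P\subseteq\mathrm{RNC}$. The exponents $1/2$ and $1/3$ are optimal unless circuit evaluation has a polynomial parallel speedup (Corollary 5.2). The second exponent uses parallel edges, or rank four.

The degree of the polynomial work bound depends on the rank and on $\varepsilon$. The algorithm is meant to locate the complexity of the problem and is not a practical competitor of PB-bM.

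## 2 Related work.

**Greedy algorithms under fixed and random orders.** For worst-case orders, greedy independent set is P-complete [5] and greedy matching in graphs is CC-complete [6]. These reductions choose the order. For random orders, Blelloch, Fineman, and Shun [3] proved polylogarithmic dependence depth, and Fischer and Noever [4] made it logarithmic. Blelloch and Brady [2] obtained linear work for hypergraph matching.

**Parallel algorithms with capacities.** The method of Karp, Upfal, and Wigderson [7] repeatedly commits the longest feasible prefix of a random order. It takes $O(\sqrt m)$ expected rounds, the best earlier bound that we know for our problem. Harris [8] finds a maximal independent set faster when the forbidden sets are small, but not the greedy one. In graphs, b-Suitor [9] computes the greedy $b$-matching by proposals and rejections. As noted in [1], its random-weight depth bound was extended beyond $b\equiv1$ only by a sketch.

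*Table 1. Bounds under a random order. Here $m'$ is the total size of the edges.*

| Algorithm | Capacities | Rank | Work | Depth |
|---|---|---|---|---|
| Blelloch and Brady [2] | $1$ | any | $O(m')$ | $O(\log^2m)$ |
| PB-bM [1] | any | any | $O(m')$ | $O(m\log^2m')$ |
| Karp et al. [7] | any | any | polynomial | $\tilde O(m^{1/2})$ |
| PC-bM (**this paper**) | any | fixed | polynomial | $O(m^\varepsilon\min\{\beta^{1/2},m^{1/3}\})$ |

**Techniques.** Our committees combine the votes of [1] and the rejections of [9] with local consistency from constraint satisfaction [10]. Short windows of the order are used as in [3]. Appendix A uses Poisson integration by parts [11], a moment argument in the style of Chatterjee [12], an induction over links as in Kim and Vu [13], and the choice of a kernel familiar from sunflower arguments [14]. Measuring hardness by polynomial speedups follows Condon [15].

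## 3 Preliminaries.

### 3.1 Hypergraphs and $b$-matching.

We treat an edge as its set of vertices, but distinct edges may have the same set. The *rank* $r$ is the largest edge size, and $\beta=\max_v b(v)$. There are no isolated vertices, so $n\le rm$. A hypergraph is *linear* if any two edges share at most one vertex.

Suppose greedy has processed a prefix of the order. The *slack* $\sigma_v$ is the unused capacity of $v$, and $v$ is *saturated* if $\sigma_v=0$. An unprocessed edge is *live* if it has no saturated vertex. The *residual instance* consists of the live edges, with the slacks as capacities.

### 3.2 Cost model and probability conventions.

We measure work and depth in the binary fork–join model. RNC stands for polynomial work, polylogarithmic depth, and bounded error. "With high probability" (w.h.p.) means with failure probability at most $m^{-h}$, for any constant $h$ fixed in advance. Other constants may depend on $r$, $\varepsilon$, and $h$, and $m$ is large.

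A quantity is *negligible* if it is $m^{-\omega(1)}$, uniformly over instances. We write $Y\prec Z$ if $\Pr[Y>m^{\nu}Z]$ is negligible for every fixed $\nu>0$. Throughout, $k=\lceil\log^2m\rceil$.

## 4 Parallel committee algorithm for greedy $b$-matching (PC-bM).

The algorithm has a constant parameter $c$. It collects two kinds of facts about an ordered instance. A *vote* of $v\in e$ for $e$ asserts that $v$ is unsaturated when greedy reaches $e$. A *veto* of $e$ asserts that greedy rejects $e$.

A *committee* is any set $C$ of at most $c$ vertices. A *scenario* for $C$ before $e$ accepts or rejects, in order, each earlier edge $f$ that meets $C$. Saturation in a scenario refers to the edges that it has accepted. There are two conditions:

- $f$ may be accepted only if it is not vetoed and no vertex of $f\cap C$ is saturated;
- $f$ may be rejected only if a vertex of $f\cap C$ is saturated or a vertex of $f\setminus C$ has not voted for $f$.

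In a *round*, every committee $C$ examines every edge $e$ that meets it, using the facts from earlier rounds. A vertex $v\in e\cap C$ votes for $e$ if it is saturated in no scenario before $e$. The edge is vetoed if every scenario before $e$ saturates a vertex of $e\cap C$.

To *release* a vertex is to give it infinite capacity.

**Algorithm 1 (PC-bM).**

1. Set $M\leftarrow\emptyset$.
2. While the residual instance has an edge, run a *phase*:
   1. In parallel for $\kappa=0,\dots,m$:
      - Copy the residual instance and release all vertices of degree greater than $\kappa$.
      - Starting with no votes and no vetoes, run $c$ rounds.
      - Guess that exactly the non-vetoed edges are accepted.
      - Using the true capacities, find the first edge, if any, whose guess violates the greedy rule given the earlier guesses. Correct it and discard all later guesses.
   2. Commit the longest of the resulting prefixes, adding its accepted edges to $M$.
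3. Return $M$.

### 4.1 Correctness.

**Lemma 4.1 (Soundness).** *All votes and vetoes are true for the instance on which the rounds are run. For every order, PC-bM returns the greedy $b$-matching after at most $m$ phases.*

*Proof.* If the current facts are true, the greedy run is a scenario for every committee, so the new facts are true. A prefix of decisions that obeys the greedy rule at every edge is a prefix of the greedy run. Each phase commits at least one edge. ∎

Additional facts only remove scenarios. We may therefore bound the progress of the rounds from below by using only some of the committees.

**Lemma 4.2 (Scenarios are close).** *Let $Z$ be the number of non-vetoed edges before $e$ that meet $C$ and lack a vote from a vertex outside $C$. Two scenarios for $C$ before $e$ differ on at most $2^{|C|}Z$ edges.*

*Proof.* Consider a differing edge that is not among these $Z$ edges. One scenario rejects it at a saturated vertex $v\in C$, and we charge it to $v$. When $v$ first saturates in either scenario, its slack in the other is at most the number of differences so far. That slack bounds the total charge to $v$. The differences so far number at most $Z$ plus the charges to vertices that saturated earlier. Hence each vertex at most doubles the total. ∎

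### 4.2 Work analysis.

**Lemma 4.3 (Cost of a phase).** *A phase takes $m^{O(c)}$ work and $O(\log^2m)$ depth.*

*Proof.* The scenarios of $C$ are the paths in a layered graph whose nodes are load vectors in $\{0,\dots,m\}^C$. Repeated squaring finds all reachable nodes. There are $m^{O(c)}$ committees. Checking the guesses and forming the residual instance take prefix sums. ∎

### 4.3 Depth analysis.

For the analysis, add to each edge a private vertex of capacity one, and let $r$ denote the new rank. Each edge *arrives* at the times of an independent Poisson process of rate one. An arrival is accepted if its edge has no saturated vertex. Only first arrivals can be accepted, and their order is uniform, so this is the greedy run. Let $a_v(t)$ be the number of live edges at $v$ at time $t$. It is nonincreasing, and it is the rate of acceptances at $v$.

Fix constants $0<a\le\alpha<1/4$, put $\eta=m^{-a}$, and consider the state at a time $s$.

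- A vertex is *tight* if $1\le\sigma_v\le m^{-2\alpha}\sqrt{s\,a_v(s)}$.
- A *cell* of a vertex set $S$ is a nonempty set of the form $\{e\text{ live}:P\subseteq e,\ e\cap Z=\emptyset\}$, where $P,Z\subseteq S$ and $P\ne\emptyset$.
- A vertex is *popular* in a cell if it lies in at least an $\eta$ fraction of the cell's edges.
- The *hull* of a tight vertex $v$ is the smallest set $S\ni v$ that contains every tight vertex popular in a cell of $S$.

Sets with the last property are closed under intersection. So hulls exist, and the hull of any member of a hull $S$ is contained in $S$.

**Lemma 4.4 (Small hulls).** *If $a=a(r,\alpha)$ is small enough, then for every $h$ there is a constant $N$ with the following property. For each fixed $0<s\le k$, with probability at least $1-m^{-h}$:*

1. *every hull has at most $N$ vertices;*
2. *in every cell of a hull $S$, at most a $\sqrt\eta$ fraction of the edges contain a tight vertex outside $S$.*

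The proof is in Appendix A.

**Lemma 4.5 (One window).** *Let $0<s\le k$, $K\ge1$, and $p=s\,m^{-8\alpha}/\sqrt K$. In the residual instance at time $s$, release all $v$ with $s\,a_v(s)>K$. If the constant $c$ is large enough, then with probability $1-O(m^{-h})$, after $c$ rounds every edge of this instance that arrives in $(s,s+p]$ is vetoed or has all its votes.*

*Proof.* An edge can stay undecided only if enough earlier edges are undecided. We trace this backwards and show that the resulting chains have small total weight.

Condition on a state at time $s$ that satisfies Lemma 4.4, and write $a_v=a_v(s)$. From now on we consider only first arrivals of live edges in the window $(s,s+p]$. Acceptances and slacks refer to greedy on the released instance.

*Clusters.* Call an unsaturated, non-tight vertex *small* if $sa_v<m^{6\alpha}$, and *inert* otherwise. A small vertex has $pa_v\le\eta^2$. An unreleased inert vertex has $\sigma_v>m^\alpha$, and it expects $pa_v\le m^{-8\alpha}\sqrt{sa_v}\le m^{-6\alpha}\sigma_v$ arrivals. So, except with negligible probability, no scenario saturates an inert vertex in the window, and these vertices cast all their votes in round one.

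A *cluster* is either a single small vertex or a class of tight vertices with the same hull. We use only clusters and inert singletons as committees. The private vertices are small; they vote at once and never veto, so adding them changes nothing. A tight cluster that meets a hull lies inside it. An edge is *pending at $C$* if it is not vetoed and lacks a vote from a vertex of $C$.

*Atoms.* Let $C$ be a tight cluster with hull $S$. Group the live edges that meet $C$ by their intersection with $S$. This gives at most $2^N$ cells, which we call *atoms*. An edge of an atom is *plain* if it has no tight vertex outside $S$. It is *clean* at time $t$ if no edge that arrived in $(s,t)$ shares a small vertex with it. In particular, a clean edge has not arrived before $t$.

Suppose an atom $F$ has $p|F|\ge\eta$. One arrival makes at most $r\eta^2/p\le r\eta|F|$ of its edges unclean, and the expected total is at most $r\eta^2|F|$. By a Chernoff bound and Lemma 4.4, at least half of $F$ stays plain and clean throughout the window, except with negligible probability. We stop the process if this fails for some such atom.

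*Weights.* For an atom $F$ whose edges meet $C$ in the set $P$, put
$$J_F(t)=\min_{v\in P}\sigma_v(t^-)+\#\{\text{plain edges of }F\text{ that arrived clean before }t\text{ and were rejected}\}.$$
Let $B=2^{N+1}+1$. An edge $e\in F$ arriving at time $t$ has weight $\omega(C,e)=\min\{1,B/J_F(t)\}$. For small clusters put $\omega(C,e)=1$.

Suppose that $e$ is pending at $C$ after round $j\ge2$, and let $Z$ be as in Lemma 4.2 at the start of that round. We claim that
$$\omega(C,e)\,Z\ge1.\tag{1}$$
One scenario saturates a vertex of $e\cap C$, and another saturates none. Hence $Z\ge1$, which settles the small case. For a tight cluster, comparing the first scenario with the true run bounds the first term of $J_F$ by $2^NZ$.

Now let $f$ be counted by the second term. No small or inert vertex can veto $f$. A tight cluster $C'$ that vetoes $f$ lies in $S$, so $f\cap C'=e\cap C'$. It would then veto the later edge $e$ as well. Thus $f$ is not vetoed. Either $f$ is one of the $Z$ edges, or the second scenario accepts it and so differs from the true run. This gives $J_F\le BZ$ and proves (1).

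Each of the $Z$ edges is pending at another cluster after round $j-1$. A *chain* of length $R$ is a sequence $C_1,e_1,C_2,\dots,e_R,C_{R+1}$ in which the edges arrive in this order and $e_i$ meets the distinct clusters $C_i$ and $C_{i+1}$. Its weight is $\prod_i\omega(C_i,e_i)$. At most $rm$ pairs are pending after round one. Applying (1) repeatedly, we see that if an edge is pending after round $R+2$, then the chains of length $R$ have total weight at least $1/(rm)$.

*Expected weight.* A step $C,e,C'$ is an *exit* if $C$ is small, or if $C'$ is tight and outside the hull of $C$. Given the history up to any arrival, we claim that the later steps from $C$ have expected total weight $O(\log m)$, and that the later exits from $C$ have expected total weight $O(\sqrt\eta\log m)$.

This is immediate for small $C$, and for the contribution of an atom with $p|F|<\eta$. In any other atom, consider the plain edges that arrive clean. The accepted ones have distinct first terms of $J_F$, or weight zero. The rejected ones have distinct second terms. Their total weight is therefore always $O(\log m)$. They arrive at rate at least $|F|/2$, and $J_F$ is predictable, so
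$$|F|\cdot\mathbb E\int\min\{1,B/J_F(t)\}\,dt=O(\log m).$$
All edges of $F$ together arrive at rate at most $|F|$. Exits use non-plain edges, which arrive at rate at most $\sqrt\eta\,|F|$. The claim follows.

A step that is not an exit enters a small cluster or strictly shrinks the hull. So any $N+1$ consecutive steps include an exit. We sum over the positions of the exits and take conditional expectations from the last step to the first. The expected total weight is at most
$$n\,(O(\log m))^R\,\eta^{\lfloor R/(N+1)\rfloor/2}.$$
For a large constant $R$, Markov's inequality gives the lemma with $c=\max\{N,R+2\}$. ∎

**Theorem 4.6 (PC-bM depth).** *For every fixed rank and every fixed $\varepsilon>0$, there is a constant $c$ for which PC-bM has depth $O(m^\varepsilon\min\{\beta^{1/2},m^{1/3}\})$ w.h.p. under a uniformly random order.*

*Proof.* Assume $\varepsilon<1$ and take $\alpha=\varepsilon/9$. Choose a grid of times with a sufficiently small inverse-polynomial spacing. W.h.p. every edge arrives before time $k/2$, and no grid interval contains two first arrivals. Every phase after the first then starts from the state at a positive grid time $s$. By a union bound, Lemma 4.5 holds at all grid times up to $k$.

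Consider the branch $\kappa=\min\{m,\lfloor K/s\rfloor\}$. By Lemmas 4.1 and 4.5, its guess agrees with greedy on the released instance throughout the window. That run agrees with the true run until a released vertex reaches its true capacity. So the phase does one of two things:

- It passes time $s+p$. This happens $O(m^{8\alpha}\sqrt K\log m)$ times.
- It saturates a vertex that had more than $K/k$ live edges at the start of the phase. This happens at most $mk/K$ times.

The choice $K=m^{2/3}$ gives $\tilde O(m^{1/3+8\alpha})$ phases.

Next take $K=k\beta$. Acceptances at $v$ occur at the nonincreasing rate $a_v(t)$, and there are at most $\beta$ of them. By the Poisson tail bound, $s\,a_v(s)\le k\beta$ for all $v$ and $s$, except with negligible probability. The second case then never occurs, and there are $\tilde O(m^{8\alpha}\sqrt\beta)$ phases. Lemma 4.3 completes the proof. ∎

## 5 Hardness under a random order.

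Circuits have fan-in at most two and are given together with their input.

**Theorem 5.1 (Simulation).** *From a circuit of size $S$ and depth $T$ one can build, with polynomial work and polylogarithmic depth, a 3-uniform instance with $\beta=O(T^2\log^3S)$ and a vertex $v^*$ with the following property. With probability at least $0.99$ over the order, greedy saturates $v^*$ if and only if the circuit outputs $0$. The instance can be taken to have $O(ST^2\log^3S)$ edges, some of them parallel, or to be linear with $O(ST^4\log^6S)$ edges.*

*Proof.* We store each value in the time at which a class of edges stops being accepted. Doubling a signal and then clipping it keeps the noise from accumulating.

*A program.* Convert the circuit to NOR gates of fan-in and fan-out at most two, with size $O(S)$ and depth $O(T\log S)$. A gate without inputs has value $1$.

We write a straight-line program. A *copy* variable $x$ has one input $x'$ and value $y_x=-y_{x'}$. A *gate* variable has at most four inputs and value
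$$y_x=\min\Big\{0,\,-1-\sum_{x'\in\mathrm{In}(x)}y_{x'}\Big\}.$$
Each gate variable feeds a tree of copies with four layers, of sizes $1,1,2,4$. Each outgoing wire receives two leaves, both of which are inputs of the gate at its other end. By induction, a gate variable equals minus the value of its gate. Assign levels $d(x)\in\{1,\dots,H\}$ that increase from inputs to users, with $H=O(T\log S)$.

*The instance.* For a large constant $C_0$ put
$$\zeta=\lceil C_0H\log S\rceil,\qquad u=300\zeta,\qquad t_x=20u\,d(x),\qquad q=20u(H+1)+1.$$
Every variable $x$ has its *own node*. Its capacity is $t_x+\sum_{x'\in\mathrm{In}(x)}t_{x'}$, lowered by $u$ if $x$ is a gate variable. A gate variable also has a *clock node* of capacity $t_x$.

The *class* of $x$ joins its own node, its clock if it has one, and the own nodes of its users. These are at most three nodes, and we pad to three with new nodes of capacity $q$. Two classes share at most one node, since the only variables with a common user are leaves, and a leaf has at most one user.

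In the first version, a node is one vertex and a class consists of $q$ parallel edges. In the second, a node is a copy of $\mathbb Z_q$, each vertex having the node's capacity, and a class consists of the triples $(i,i+j,i+2j)$. This hypergraph is linear because $q$ is odd. In both versions, a class has degree $q$ at each of its vertices, and $\beta\le5q$.

*The run.* Give the edges independent uniform arrival times in $[0,q]$. Fix a class and one of its vertices. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the number of its arrivals by time $t$ differs from $t$ by less than $\zeta$ for all $t$, except with probability $2e^{-2\zeta^2/q}$. For large $C_0$ this holds everywhere with probability $0.99$. Assume that it does.

We prove by induction on levels that class $x$ *stops with error* $E_x\le49\zeta$. This means that its edges are accepted before time $t_x+uy_x-E_x$ and rejected after time $t_x+uy_x+E_x$. Its final load at each of its vertices is then within $E_x+\zeta$ of $t_x+uy_x$.

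First, no user $z$ of $x$ blocks the class before time $t_x+2u$. Until then, each input class $x'$ of $z$ has load at most $t_{x'}+2u+\zeta$. This follows by induction if $d(x')<d(x)$, and by counting arrivals otherwise. The class of $z$ itself has load at most $t_x+2u+\zeta$. Since $t_z\ge t_x+20u$, the sum is below capacity. Padding nodes never block.

The input classes of $x$ have stopped by time $t_x-18u$. Let $E'=\sum_{x'\in\mathrm{In}(x)}(E_{x'}+\zeta)$, so that $E'\le200\zeta$. There are three cases.

- *$x$ is a gate of value $0$.* The inputs leave room at least $t_x+u-E'$ at each vertex of the own node. So the clock saturates and stops the class, with $E_x=\zeta$.
- *$x$ is a copy.* The room is within $E'$ of $t_x+uy_x$, so $E_x=E_{x'}+2\zeta$. Thus the leaves below a gate of value $0$ have error $9\zeta$.
- *$x$ is a gate of value $1$.* All its inputs come from gates of value $0$, so $E'\le40\zeta$. The own node stops the class near $t_x-u$, with $E_x\le41\zeta$, and the clock stays unsaturated. The leaves below it have error at most $49\zeta$.

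Take $v^*$ in the clock of the output gate. ∎

**Corollary 5.2 (Lower bounds).** *Suppose that a polynomial-work algorithm outputs the greedy $b$-matching with probability $2/3$ over the order and its coins, or merely samples the random-order greedy $b$-matching to within total variation distance $1/3$. Let $0<\varepsilon<1/3$.*

1. *If its depth is polylogarithmic on linear 3-uniform hypergraphs, then $\mathrm P\subseteq\mathrm{RNC}$.*
2. *If its depth on these hypergraphs is $\beta^{1/2-\varepsilon}m^{o(1)}$, then circuits of size $S$ and depth $T$ can be evaluated in depth $T^{1-2\varepsilon}S^{o(1)}$.*
3. *If its depth is $O(m^{1/3-\varepsilon})$ on 3-uniform hypergraphs with parallel edges, then circuits of size $S$ can be evaluated in depth $\tilde O(S^{1-3\varepsilon})$.*

*The resulting algorithms have polynomial work and bounded error.*

*Proof.* Run the algorithm on the instance of Theorem 5.1 and test whether $v^*$ is saturated. The answer is right with probability more than $0.65$, which parallel repetition amplifies. Part 1 follows because circuit evaluation is P-complete [17]. Parts 2 and 3 follow from the size bounds and $T\le S$. ∎

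Adding a private vertex to each edge gives part 3 at rank four without parallel edges.

## 6 Conclusion.

A random order does not make greedy $b$-matching in hypergraphs polylogarithmically parallel unless $\mathrm P\subseteq\mathrm{RNC}$. For every fixed rank at least three, we determined the exponents of its depth in $\beta$ and in $m$, assuming polynomial work and no polynomial speedup of circuit evaluation. We have not shown that this depth can be reached with near-linear work or for unbounded rank. Our lower bounds do not cover graphs.

## Appendix A. Proof of Lemma 4.4.

Changing one past arrival can change much of the later run, so the slacks are not sums of independent variables. We introduce an observer who learns only enough to explain the rejections. The arrivals that remain hidden can be resampled without side effects, and we show that they make the slacks noisy.

Put
$$\gamma=\eta^4,\qquad\delta_1=\gamma^{4r},\qquad\delta_{i+1}=\delta_i^{2/\alpha},\qquad D=2/\delta_{r+1}.$$
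Choose $a$ so small that $D^{3r}\le m^\alpha$. We may assume that $h$ is an integer.

### A.1 The observer.

There is one observer for each start time $t_0\in\{0,s/k,\dots,(k-1)s/k\}$. Until Section A.4, fix $t_0$ and condition on the history up to it. Let $\tau=s/k^3$, and call $(t_0,t_0+\tau]$ the *slice*. A vertex is *doomed* if $\tau a_v(t_0)\ge1$ and $\sigma_v(t_0)<k\tau a_v(t_0)$.

Independently give each arrival a uniform *mark* in $[0,1]$ and a uniform *ordering* of the vertices of its edge.

The observer maintains two growing sets, of *closed* vertices and of *thin* vertices. A vertex that is not thin is *thick*. An edge without closed vertices is *open*. The *level* $\ell_e$ is zero if $e$ has a closed or doomed vertex. Otherwise it is $D^{-2i}$, where $i$ is the number of thin vertices of $e$. The *mass* of $e$ is $\mu_e=\tau\ell_e$. We write $\mu(F)=\sum_{e\in F}\mu_e$ and $\mu_v=\sum_{e\ni v}\mu_e$. Masses only decrease.

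An arrival on $e$ is *hidden* if it lies in the slice and its mark is below the current $\ell_e$. All other past arrivals are *visible*.

*Thinning* repeatedly declares thin the first thick vertex with $\mu_v<D$, until none is left. Hence every thin vertex has $\mu_v\le1/D$.

At time $t_0$ the observer closes the saturated vertices and performs thinning. Divide $(t_0,s]$ into *ticks* of length $\Delta=\tau/m^{h+4}$. In each tick the observer does the following.

1. A rejected arrival on an open edge is a *hit*. At each hit, close the first saturated vertex in its ordering. The vertices that precede it in the ordering are *passed* at that time.
2. At the end of the tick, perform thinning.
3. Close every thin vertex that is saturated by visible arrivals alone.

Step 3 exposes no hidden arrival. *Checkpoint* $j$ is the moment after tick $j$. Its *record* $\rho$ consists of the visible arrivals, the hits, and the observer's actions so far. Let $X$ be the set of hidden arrivals. All of them were accepted. At a checkpoint with time $t$, define
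$$\sigma_v^*=\min\big(\{\sigma_v(t)\}\cup\{\sigma_v(t')-1:v\text{ was passed at time }t'\}\big).$$
Then $\sigma_v-1\le\sigma_v^*\le\sigma_v$. Given $\rho$, both quantities are nonincreasing functions of $X$, and an added arrival lowers them by at most one.

**Lemma A.1 (Hidden arrivals).** *Given $\rho$, the set $X$ is the Poisson process on the hidden region, conditioned on the down-closed event $Q=\{\sigma_v^*\ge0\text{ for all }v\}$.*

*Proof.* Keep the visible arrivals and replace $X$ by any $X'\in Q$. The hidden region was never exposed, because levels only decrease. We check in order of time that the record is unchanged.

The accepted visible arrivals and $X'$ fit together within the capacities. Every rejected arrival has a closed vertex that was saturated at its time. That vertex meets no edge of the hidden region, so it still causes the rejection. Passed vertices remain unsaturated when they are passed, so each hit closes the same vertex. Steps 2 and 3 use only visible data.

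Conversely, the same record forces $X'\in Q$. There are finitely many possible hidden regions. For each of them, the arrivals inside and outside it are independent. ∎

The Mecke formula [11] for a Poisson process of intensity $dx$ says that $\mathbb E\sum_{x\in X}f(X-x,x)=\mathbb E\int f(X,x)\,dx$. By Lemma A.1 it gives
$$\mathbb E_\rho\sum_{x\in X}f(X-x,x)=\mathbb E_\rho\int f(X,x)\,\mathbf 1[X+x\in Q]\,dx.\tag{2}$$
Here $\mathbb E_\rho$ is expectation given $\rho$, and the integral is over the hidden region. The part of that region on $e$ has measure at most $\mu_e$, with equality once the slice has ended.

### A.2 Balance between insertions and removals.

Let $\lambda_v=\max\{1,\mu_v^{1/2-\alpha}\}$. Fix a nondecreasing $C^2$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\phi_v=\mathbf 1[\sigma_v^*\ge1]\ \text{ for thin }v,\qquad\phi_v=\phi\big((\sigma_v-1)/\lambda_v\big)\ \text{ for thick }v.$$
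In both cases $\phi_v$ is nonincreasing in $X$, and $\phi_v>0$ implies $\sigma_v^*\ge1$.

For a vertex set $P$ and a family $F$ of edges containing $P$, let $g_e=\prod_{v\in e\setminus P}\phi_v$. Writing $e(x)$ for the edge of an arrival $x$, define
$$U(P,F)=\sum_{e\in F}\mu_e\,g_e(X),\qquad W(P,F)=\sum_{x\in X:\,e(x)\in F}g_{e(x)}(X-x),$$
$$\Lambda(P,F)=\max\Big\{1,\ \max_{v\notin P}\frac{\mu(\{e\in F:v\in e\})}{\lambda_v^2}\Big\}.$$

**Lemma A.2 (Balance).** *For fixed $P$ and $F$, at any fixed checkpoint after the slice,*
$$|W-U|\prec\sqrt{\mu(F)\Lambda}+\Lambda.$$

*Proof.* We use downward induction on $|P|\le r$, allowing infinite capacities and any set of doomed vertices.

If a vertex of $P$ is closed, then $U=W=0$. Otherwise, releasing $P$ at time $t_0$ changes neither the record nor the quantities in the lemma, since every rejection is explained by a closed vertex. It therefore suffices to prove the lemma with $P$ released. Then $g_{e(x)}(X)>0$ implies $X+x\in Q$. For $\Xi=W-U$, equation (2) gives
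$$\mathbb E_\rho[\Xi f(X)]=\mathbb E_\rho\int_{e(x)\in F}g_{e(x)}(X)\big(f(X+x)-f(X)\big)\,dx.\tag{3}$$

We bound $\Xi(X+x)-\Xi(X)$ for an arrival $x$ on $e'\in F$. The new term of $W$ is at most $1$. Split the other terms among the at most $2^r$ families $F'=\{e\in F:e\cap e'=P'\}$. If $P'=P$, nothing changes. If $P'\setminus P$ contains a thin vertex, then $\mu(F')\le1$. By (2), the number of hidden arrivals on $F'$ has factorial moments at most $1$, so the change is $\prec1$.

Otherwise, let $\lambda=\min_{v\in P'\setminus P}\lambda_v$, so that $\mu(F')\le\Lambda\lambda^2$. Let $\psi(z)$ be the value of $\prod_{v\in P'\setminus P}\phi_v$ when these slacks are all raised by $z$. Then $|\psi'|=O(1/\lambda)$ and $|\psi''|=O(1/\lambda^2)$. With $U'=U(P',F')$ and $W'=W(P',F')$, the change equals
$$(\psi(0)-\psi(1))\,(W'-U')-(\psi(1)-2\psi(0)+\psi(-1))\,U'.$$
Since $\Lambda(P',F')\le\Lambda$, the induction hypothesis gives $|W'-U'|\prec\Lambda\lambda$. Also $U'\le\Lambda\lambda^2$. Hence $\sup_x|\Xi(X+x)-\Xi(X)|\prec\Lambda$.

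Fix $\nu>0$ and an integer $q$, let $B=m^\nu\Lambda$, and apply (3) to $f=\Xi^{2q-1}$. All moments of $|X|$ are polynomially bounded. So, up to a term of negligible expectation,
$$\mathbb E_\rho\,\Xi^{2q}\le2q\,\mu(F)\,B\;\mathbb E_\rho(|\Xi|+B)^{2q-2}.$$
Young's inequality gives $\mathbb E_\rho\,\Xi^{2q}=O\big((\mu(F)B)^q+B^{2q}\big)$, again up to such a term. As $\nu$ and $q$ are arbitrary, Markov's inequality finishes the proof. ∎

### A.3 Critical vertices are rare.

A vertex that is not closed is *critical* if it is thin with $\sigma_v=0$, or thick with $\sigma_v\le2\lambda_v$.

For a thick vertex $u$, choose by a fixed rule a largest set $P_u\ni u$, of size at most $r$, such that the family $F_u$ of edges containing $P_u$ has $\mu(F_u)\ge\delta_{|P_u|}\mu_u$. With $i=|P_u|$, maximality gives
$$\mu(F_u)\ge\delta_i\mu_u,\qquad\mu(\{e\in F_u:v\in e\})\le\delta_{i+1}\mu_u=o(\mu(F_u))\quad\text{for }v\notin P_u.\tag{4}$$

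For a constant $c_0\in(0,1]$, let $\mathcal A_j$ be the event that the following invariants hold at all checkpoints up to $j$:

- **(I1)** no tick so far contains two arrivals;
- **(I2)** every thick $u$ has $\mu_u\ge D/2$;
- **(I3)** every thick $u$ has $U(P_u,F_u)\ge c_0\,\mu(F_u)$.

Given the record at checkpoint $j$, the event $\mathcal A_j$ is decreasing in $X$.

**Lemma A.3 (Anticoncentration).** *For any constant $c_0>0$ and any fixed vertex set $S$ of constant size, at checkpoint $j$,*
$$\Pr{}_\rho[\mathcal A_j\text{ and all of }S\text{ is critical}]\le\gamma^{|S|}\Pr{}_\rho[\mathcal A_j],$$
*up to an additive term of negligible expectation.*

*Proof.* Suppose first that at least half of $S$ is thin. By Step 3, a thin critical vertex lies on a hidden arrival. So at least $|S|/(2r)$ hidden arrivals lie in a region of mass at most $|S|/D$. Since $\mathcal A_j$ is decreasing, repeated use of (2) bounds the probability by $(|S|/D)^{|S|/(2r)}\Pr_\rho[\mathcal A_j]$. This suffices.

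Now suppose that at least half of $S$ is thick. A thick vertex has $\tau a_v(t_0)\ge D$ and is not doomed. It therefore starts with slack at least $k\tau a_v(t_0)$, and it is critical during the slice only with negligible probability. So assume that the slice has ended and that (I2) holds.

The digraph with arcs from $u$ to $P_u\setminus\{u\}$ has out-degree less than $r$. Hence there is a set $S'\subseteq S$ of at least $|S|/(4r)$ thick vertices with $P_u\cap S'=\{u\}$ for all $u\in S'$.

Fix $u\in S'$, put $i=|P_u|$, and let $F$ consist of the edges of $F_u$ that avoid $S'\setminus\{u\}$. Write $U,W,\Lambda$ for the quantities of $(P_u,F)$. On $\mathcal A_j$, (I3) and (4) give $U\ge c_0\mu(F_u)/2$. Also, (4) and the definition of $\lambda_v$ give $\Lambda\le(\delta_{i+1}\mu_u)^{2\alpha}\le\mu(F_u)$.

Let $\Phi$ indicate that $\mathcal A_j$ holds and all of $S'\setminus\{u\}$ is critical. An added arrival on $F$ cannot increase $\Phi$, and it lowers $\sigma_u$ by one. For each integer $z\ge0$, equation (2) gives
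$$\mathbb E_\rho\big[W\Phi\,\mathbf 1[\sigma_u\ge z]\big]\le\mathbb E_\rho\big[U\Phi\,\mathbf 1[\sigma_u\ge z+1]\big],$$
and hence
$$\mathbb E_\rho\big[U\Phi\,\mathbf 1[\sigma_u=z]\big]\le\mathbb E_\rho\big[|W-U|\,\Phi\big].$$
Sum over $z\le2\lambda_u$ and apply Lemma A.2, with a union bound over the polynomially many possible pairs $(P_u,F)$. For small $\nu>0$, requiring $u$ to be critical multiplies $\mathbb E_\rho\Phi$ by at most
$$m^\nu\lambda_u\sqrt{\Lambda/\mu(F_u)}\le m^\nu\delta_{i+1}^{\alpha}/\sqrt{\delta_i}=m^\nu\delta_i^{3/2}\le\gamma^{4r},$$
up to a term of negligible expectation. Now repeat the argument with $S'\setminus\{u\}$. ∎

**Corollary A.4 (Coverage).** *Let weights $w_v\ge0$ with $\sum_vw_v\le r$ be determined by $\rho$, and let $N'$ be a constant. Consider the event that $\mathcal A_j$ holds and that the critical vertices, apart from the $N'$ heaviest of them, weigh more than $\sqrt\gamma$ in total. Its probability is at most $(r\sqrt\gamma)^{N'}$ plus a negligible term.*

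*Proof.* Sum the products of weights over all ordered $N'$-tuples of distinct critical vertices. On this event the sum is at least $\gamma^{N'/2}$. By Lemma A.3, its expectation restricted to $\mathcal A_j$ is at most $(r\gamma)^{N'}$ plus a negligible term. ∎

**Lemma A.5 (Invariants).** *For a suitable constant $c_0>0$, the invariants hold up to time $s$ with probability at least $1-m^{-h-1}$.*

*Proof.* They hold at time $t_0$. The probability that (I1) ever fails is at most $sm^2\Delta\le km^{-h-2}$. Suppose that $\mathcal A_j$ holds and that tick $j+1$ has at most one arrival. We derive $\mathcal A_{j+1}$ outside events whose probabilities are arbitrarily small inverse polynomials. A union bound over the ticks then proves the lemma.

*Critical vertices cover little mass.* Let $\mu'$ be the masses after Step 2 of the tick, and $\mu$ those after Step 3. The masses $\mu'$ are determined by the previous record and by the vertex closed in Step 1, if any. For each of these $n+1$ possibilities and each nonempty set $P$ of at most $r$ vertices, let $F=\{e:P\subseteq e\}$. If $\mu'(F)>0$, apply Corollary A.4 at checkpoint $j$, with large $N'$, to the weights $\mu'(\{e\in F:v\in e\})/\mu'(F)$.

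Let $\mathcal K$ consist of the vertices critical at checkpoint $j$ and the vertices of the new arrival. Apart from $N'+r$ of them, the vertices of $\mathcal K$ together meet at most a $\sqrt\gamma$ fraction of $\mu'(F)$. The set $\mathcal K$ contains every vertex closed in Step 3. It also contains every vertex critical at checkpoint $j+1$, because masses only decrease.

The vertices closed in Step 3 have mass at most $1/D$ each. So $\mu(F)\ge(1-o(1))\mu'(F)$ whenever $\mu'(F)\ge1$. This gives (I2), and then $\mu(F_u)\ge1$ for every thick $u$. By (4), at least half of $\mu(F_u)$ lies on edges with no critical vertex outside $P_u$. Call these edges *good*.

*Runs of hits are short.* We claim that, for a large constant $q$, no vertex $w$ has seen $q$ hits on its edges without an acceptance at $w$ in between.

The *exposure* of a tick is $\Delta$ times the number of open edges at $w$ at its start. During $q$ consecutive such hits, only $q$ arrivals fall on open edges at $w$. So the ticks involved have total exposure at most $k$, except with negligible probability.

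Fix a first tick. Let $p_i$ be the probability that, counting from it, an $i$-th hit at $w$ occurs within exposure $k$, is alone in its tick, and is preceded only by checkpoints that satisfy the invariants. Such a hit needs an open edge with a saturated, hence critical, vertex at the preceding checkpoint. Earlier hits and exposures are determined by the record. We may therefore apply Lemma A.3 with $|S|=1$ at each checkpoint and sum over the ticks. This gives $p_{i+1}\le r\gamma k\,p_i$ plus a negligible term, where $p_0=1$. A union bound over $w$ and the first tick proves the claim. The choice of $q$ does not depend on $c_0$.

*A constant fraction of the good mass survives.* Condition on all arrival times and marks, and on the vertex closed at each hit. This determines all masses and slacks. The orderings of the hits remain independent. Each puts its closed vertex first with probability at least $1/r$, and then passes no vertex.

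A good edge $e$ of positive mass has $g_e=1$ if no thin vertex of $e\setminus P_u$ was passed since the last acceptance at that vertex. At most $rq$ hits are relevant to this event, so its probability is at least $r^{-rq}$. One hit is relevant to mass at most $r/D$, and these masses sum to at most $rq\,\mu(F_u)$. By the bounded-differences inequality,
$$U(P_u,F_u)\ge\tfrac14r^{-rq}\mu(F_u)$$
except with probability $e^{-\Omega(D)}$. This is (I3) with $c_0=r^{-rq}/4$. ∎

### A.4 From critical vertices to hulls.

We now use all $k$ observers at time $s$. By Lemma A.5 we may assume that all their invariants hold. Choose $N$ with $aN\ge h+3$.

*Every tight vertex is critical for half of the observers.* If $v$ is doomed at $t_0$, then its live degree halves by time $t_0+s/k=t_0+k^2\tau$, except with negligible probability. Otherwise its acceptance rate would integrate to at least $k^2\tau a_v(t_0)/2$, far above its slack. So each vertex is doomed for at most $1+\log_2m$ observers, and each edge has a doomed vertex for at most $k/4$ of them.

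Fix a tight vertex $v$. For at least half of the observers, at least half of its live edges have no doomed vertex. Live edges are open, so for these observers
$$\mu_v\ge\tfrac12\tau D^{-2r}a_v(s)\ge m^{-\alpha}s\,a_v(s).$$
Tightness gives $s\,a_v(s)\ge m^{4\alpha}$, so $v$ is thick. Moreover $\lambda_v\ge m^{-2\alpha}\sqrt{s\,a_v(s)}\ge\sigma_v$. Thus $v$ is critical.

*Each observer nearly knows the cells.* Fix an observer and sets $P,Z$ of size at most $N$. Let $A(P,Z)$ be the set of open edges that contain $P$ and avoid $Z$. Form a *list* of all sets obtained from $A(P,Z)$ by at most $q'$ steps of the following kind: choose a vertex that lies in at least a $1/k$ fraction of the current nonempty set, and delete its edges. The list is determined by the record and has at most $(rk+1)^{q'}$ members.

Choose the constant $q'$ large. By Lemma A.3 and a union bound over $P$ and $Z$, w.h.p. no sequence of $q'$ such steps uses only critical vertices. Then choose $N'$ large. By Corollary A.4, w.h.p. in every listed set all but $N'$ of the critical vertices together meet at most a $\sqrt\gamma$ fraction of the edges.

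Suppose that $(P,Z)$ defines a cell $F$. Then $F$ is the set of live edges of $A(P,Z)$, and every other edge of $A(P,Z)$ has a saturated critical vertex. As long as fewer than half of the current edges are live, some saturated vertex therefore meets at least a $1/(4N')\ge1/k$ fraction of them. Delete its edges. This stops within $q'$ steps, at a listed set $A'$ with
$$F\subseteq A',\qquad|A'|\le2|F|.\tag{5}$$

*Proof of part 1.* A hull with more than $N$ vertices contains a sequence of $N$ distinct tight vertices in which each vertex after the first is popular in a cell of its predecessors. For some observer, at least half of the sequence is critical.

By (5), a popular vertex lies in at least an $\eta/2$ fraction of a listed set. So this observer's record confines the sequence to $n\,\eta^{-N}(\log m)^{O(1)}$ candidates. By Lemma A.3, a candidate is at least half critical with probability at most $2^N\gamma^{N/2}=2^N\eta^{2N}$, up to negligible terms. The total probability, over all observers, is $n\,\eta^N(\log m)^{O(1)}=o(m^{-h})$.

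*Proof of part 2.* Let $F$ be a cell of a hull $S$. A tight vertex outside $S$ is not popular in $F$, and it is critical for some observer. By (5) and the choice of $N'$, such vertices together meet at most
$$k\,(N'\eta+2\sqrt\gamma)\,|F|\le\sqrt\eta\,|F|$$
edges of $F$.

Each of the failure probabilities above can be made $o(m^{-h})$, which proves Lemma 4.4. ∎
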